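# Quantile Independence Under Gaussian Post-Selection Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile independence is used as a weaker alternative to random assignment. How much weaker is it when outcomes are exposed to shocks that arrive after treatment is chosen? I study an untreated outcome that is an increasing function of $V+\sqrt t\,Z$, where a binary treatment may depend arbitrarily on $V$ and $Z$ is an independent normal shock. Suppose one quantile independence condition holds at infinitely many variances $t$ bounded away from zero. If the tails of $V$ are $O(\exp(-c|v|^\alpha))$ for some $\alpha>2$, then treatment is fully independent of $V$, with one exception: at the median, $V$ may instead be conditionally symmetric. This characterization fails for $\alpha=2$, even at the median. For $\alpha\ge1$ full independence still follows at all but countably many quantiles, while for $\alpha<1$ it can fail at every quantile. I then derive the consequences for identification.

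## 1 Introduction

Masten and Poirier (2022) propose judging an exogeneity assumption by the treatment selection it permits. They show that a single quantile independence condition restricts only two averages of the latent propensity score, the probability of treatment given the potential outcome. A nonconstant score must therefore be non-monotonic, but it is otherwise very flexible. This appears to leave much room between quantile independence and full independence.

Imbens (2004) doubted that such room matters in the case of mean independence, the assumption used by Heckman, Ichimura, and Todd (1998). Mean independence depends on the scale of the outcome, so an argument for it that ignores the scale is really an argument for full independence. Roth and Sant'Anna (2023) study the analogous issue for parallel trends. Quantile independence escapes this objection, because it is invariant to increasing transformations.

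It depends on something else, however. People select into treatment using what they know at the time, and their outcomes also contain later shocks. These shocks play no part in selection, but they change the latent propensity score. This paper asks which selection rules deliver quantile independence *without a coincidence in the size of the later shocks*.

Section 2 makes the question precise for Gaussian shocks. Section 3 contains the main result. Suppose the component on which people select has tail exponent above 2, as any bounded variable does. Then the only such rules are no selection at all and, at the median, symmetric selection on a symmetric variable. That section also shows that the exponent 2 is sharp, and locates a second threshold at exponent 1. Section 4 turns to identification, including the case of finitely many shock variances.

Mathematically, the main result says that one quantile, followed along the heat flow, determines a distribution with such tails. The only exception is the median of a symmetric distribution. The closest work I know concerns zero crossings in image analysis. Yuille and Poggio (1985) recover generic polynomial signals from their zero crossings. Allen and Kon (2014) recover an exponentially decaying function, up to a constant factor, from the *complete* zero sets of its smoothed second derivative. Here the difference between two cdfs decays, but only one branch of its zero set is known.

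Proposition 1 adapts Allen and Kon's moment argument to a single branch. That argument breaks down on a dense set of quantiles, including the median, and theorem 2 shows that exponential decay is then insufficient. The main theorem instead continues the quantile to complex variances. It combines the local analysis of Poláčik and Šverák (2008) with a new estimate, lemma 2, which keeps a zero from escaping to infinity. Papanicolaou, Kallitsi, and Smyrlis (2019) and Hall, Ho, Jalowy, and Kabluchko (2023) study other aspects of the motion of zeros in complex time.

## 2 Selection and Later Shocks

Let $X$ indicate college completion. Let $V$ be the part of non-graduate log earnings that is determined when people choose. The remainder is uncertainty in the sense of Cunha, Heckman, and Navarro (2005). There are two reasons to impose quantile independence at many variances of this remainder.

First, a researcher who argues from the selection process may know the variance only up to an interval. The argument must then work throughout that interval, however short it is.

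Second, a researcher may impose the same assumption at every follow-up horizon. Suppose untreated log earnings follow $U_j=\varrho U_{j-1}+\sigma\varepsilon_j$, where $U_0=V$, $0<\varrho\le1$, $\sigma>0$, and the $\varepsilon_j$ are i.i.d. standard normal and independent of $(V,X)$. Then $\varrho^{-j}U_j$ is $V$ plus a normal shock with variance $\sigma^2\sum_{i=1}^j\varrho^{-2i}$. Each horizon gives a different variance.

Only isolated quantile conditions need study. After any Gaussian shock, the probability of treatment is a real analytic function of the shocked variable. Masten and Poirier's $\mathcal T$- and $\mathcal U$-independence on a nondegenerate interval make this function constant on an interval, and hence everywhere.

## 3 Characterizing Persistent Quantile Independence

Covariates are suppressed throughout. All proofs are in appendix A.

### 3.1 The Model

Let $X\in\{0,1\}$ be treatment. For $t>0$, the untreated potential outcome is
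$$Y_0(t)=h_t\big(V+\sqrt t\,Z\big).$$

**Assumption A1.**

1. $Z\sim\mathcal N(0,1)$ is independent of $(V,X)$.
2. Each $h_t$ is continuous and strictly increasing.
3. $p_1=\mathbb P(X=1)\in(0,1)$.

**Assumption A2($\alpha$).** $\mathbb E\exp(c|V|^\alpha)<\infty$ for some $c>0$.

A2 concerns $V$, not the outcome. A bounded $V$ satisfies it for every $\alpha>0$, and $V$ need not be continuously distributed. Selection is described by
$$p(v)=\mathbb P(X=1\mid V=v),$$
which is the latent propensity score before the shock.

Fix $\tau\in(0,1)$ and let $z=\Phi^{-1}(\tau)$. Let $F_x$ be the cdf of $V$ given $X=x$. Let $q_x(t)$ be the $\tau$-quantile of $V+\sqrt tZ$ given $X=x$. By A1.2, $Y_0(t)$ is quantile independent of $X$ at $\tau$ exactly when $q_0(t)=q_1(t)$. This common value may vary freely with $t$.

**Definition 1.** Quantile independence at $\tau$ is *persistent* if $q_0(t)=q_1(t)$ for all $t$ in some infinite set bounded away from zero.

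### 3.2 The Main Characterization

**Theorem 1** (Independence or symmetry). Suppose A1 holds and A2($\alpha$) holds for some $\alpha>2$. Then quantile independence at $\tau$ is persistent if and only if

1. $V$ is independent of $X$, or
2. $\tau=1/2$, and $F_0$ and $F_1$ are symmetric about the same point.

In either case $q_0(t)=q_1(t)$ for all $t>0$.

The second case is conditional symmetry, which appears as a separate assumption in Manski (1988) and Powell (1994). Here it follows from median independence. The next corollary restates the theorem in terms of selection.

**Corollary 1.** Suppose the assumptions of theorem 1 hold and $p(V)$ is not almost surely constant. Let $t_0>0$. Then quantile independence at $\tau$ holds for at most finitely many $t\ge t_0$, unless $\tau=1/2$, $V$ is symmetric about some $\mu$, and $p(2\mu-V)=p(V)$ almost surely.

### 3.3 The Role of the Tails

Let $\mathrm{He}_n$ be the Hermite polynomials, defined by $\phi^{(n)}=(-1)^n\mathrm{He}_n\,\phi$. Part of theorem 1 survives under weaker tail conditions.

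**Proposition 1.** Suppose A1 holds and quantile independence at $\tau$ is persistent.

1. If $\mathbb E|V|^n<\infty$ and $\mathrm{He}_k(z)\ne0$ for $0\le k<n$, then $F_0$ and $F_1$ have the same first $n$ moments. In particular, for any $\tau$, an integrable $V$ is mean independent of $X$.
2. If A2(1) holds and $z$ is not a zero of any Hermite polynomial, then $V$ is independent of $X$.

Neither theorem 1 nor part 2 of this proposition extends to smaller exponents.

**Theorem 2** (Sharpness of the exponents). Suppose that either

1. $\alpha=2$ and $z$ is a zero of a Hermite polynomial of odd degree, or
2. $0<\alpha<1$ and $\tau\in(0,1)$ is arbitrary.

Then there is a model satisfying A1 and A2($\alpha$) in which $q_0(t)=q_1(t)$ for all $t>0$, but neither alternative in theorem 1 holds.

Case 1 covers a dense set of quantiles. For example, the densities $\phi(v)$ and $(v^2-3)^2\phi(v)/6$ share their $\Phi(\sqrt3)$-quantile after every Gaussian shock. Case 1 also covers the median, where $V$ can be taken to be an asymmetric mixture of two normals.

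One countable set of quantiles is not settled. For $1\le\alpha\le2$, I do not know whether independence follows when $z$ is a zero of a Hermite polynomial of even degree.

### 3.4 Discussion

Masten and Poirier illustrate median independence with a uniformly distributed outcome, and observe that the latent propensity score need not be symmetric. Take any such asymmetric score and add a Gaussian shock to the outcome. By corollary 1, median independence fails at all but finitely many variances above any $t_0>0$.

They also show that a Roy model with non-monotonic expected gains produces non-monotonic selection. Consider the version $X=\mathbb 1\{g(V)>\varepsilon\}$, where $\varepsilon$ is an independent standard normal cost, so that $p(v)=\Phi(g(v))$. If $V$ is bounded and asymmetric, no nonconstant $g(V)$ yields persistent quantile independence at any quantile, however much it oscillates.

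Mean independence behaves differently. If $V$ is mean independent of $X$, then so is $V+\sqrt tZ$ for every $t$. Thus mean independence is sensitive to the scale of the outcome, while quantile independence is sensitive to its shocks.

## 4 The Identifying Power of Persistence

We observe $X$ and $Y(t)=XY_1(t)+(1-X)Y_0(t)$, where $Y_1(t)$ is unrestricted. In Masten and Poirier's analysis, a single quantile condition identifies the quantile treatment effect for the treated (QTT) at that quantile only. Their bounds on the average effect for the treated (ATT) are then infinite when the outcome has support $\mathbb R$. Persistence gives much more.

**Corollary 2.** Suppose A1 holds and quantile independence at $\tau$ is persistent. Let $t>0$.

1. If $h_t$ is affine and $V$ and $Y_1(t)$ are integrable, then the ATT equals $\mathbb E(Y(t)\mid X=1)-\mathbb E(Y(t)\mid X=0)$.
2. If $\tau\neq1/2$ and A2($\alpha$) holds for some $\alpha>2$, then the QTT at every quantile equals the difference between the corresponding observed quantiles.

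A finite set of variances is not enough for exact independence. For bounded $V$, however, the conclusions hold approximately, and uniformly over selection rules.

**Proposition 2.** Suppose A1 holds and $|V|\le L$. Let $t_1,\dots,t_K\ge t_0>0$ be distinct. If $q_0(t_j)=q_1(t_j)$ for $j=1,\dots,K$, then
$$\big|\mathbb E(V\mid X=1)-\mathbb E(V\mid X=0)\big|\le C\rho^K.$$
If also $\tau\ne1/2$, then $\int|F_1-F_0|\,dv\le\epsilon_K$. Here $C$, $\rho<1$, and the sequence $\epsilon_K\to0$ depend only on $(L,t_0,\tau)$. On the other hand, for any atomless distribution of $V$, some nonconstant $p$ satisfies all $K$ conditions.

When $h_t$ is the identity, the displayed quantity is the absolute bias of the difference in observed means as a measure of the ATT.

## 5 Conclusion

With Gaussian shocks and a selected component whose tail exponent exceeds 2, persistent quantile independence reduces to full independence or, at the median, conditional symmetry. A researcher who wants to permit other forms of selection needs an argument that involves the size of the shocks, their distribution, or the tails of the selected component. Whether a similar characterization holds for a given non-Gaussian family of shocks is left open.

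## A Proofs

Below, $c$ and $C$ are positive constants that may change from line to line, and $\phi_t(y)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$. Define
$$G_x(a,b)=\int\Phi(a-bv)\,dF_x(v)-\tau .$$
For real $b$, $G_x(\cdot,b)$ has a unique real zero $a_x(b)$, which is continuous in $b$. It satisfies
$$a_x(0)=z,\qquad a_x(b)=b\,q_x(b^{-2})\quad(b>0).\tag{1}$$

### A.1 Proofs for section 3

#### Preliminaries for the Proof of Theorem 1

We will show that if $F_0\ne F_1$ and $a_0=a_1$, this common function is entire. Lemma 1 excludes branch points and lemma 2 excludes blow-up.

Schur (1929, 1931) proved that $\mathrm{He}_{2m}(w)$ for $m\ge2$, and $\mathrm{He}_{2m+1}(w)/w$ for $m\ge1$, are irreducible over $\mathbb Q$. These monic polynomials are distinct, and $\mathrm{He}_2$ has rational zeros. Hence *distinct Hermite polynomials have no common nonzero zero*. Allen and Kon (2014) also use this arithmetic.

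**Lemma 1.** Let $u_0,u_1$ be linearly independent holomorphic solutions of $\partial_tu=\frac12\partial_y^2u$ on a polydisc centered at $(y_*,t_*)\in\mathbb C^2$. There is a function $\eta$, holomorphic near $t_*$, such that every common zero $(y,t)$ sufficiently near $(y_*,t_*)$ with $t\ne t_*$ satisfies $y=\eta(t)$.

*Proof.* Translate the center to $(0,0)$. Any solution satisfies $\partial_t^ju=2^{-j}\partial_y^{2j}u$, so it is determined by $u(\cdot,0)$. After taking linear combinations, we may therefore assume $u_0(y,0)=y^n+O(y^{n+1})$ and $u_1(y,0)=y^m+O(y^{m+1})$ with $n\ne m$.

We describe the zeros as in lemma 3.1 of Poláčik and Šverák (2008). By Taylor expansion, $\sigma^{-n}u_0(\sigma w,-\sigma^2)$ extends holomorphically to $\sigma=0$, with value $\mathrm{He}_n(w)$. The $n$ zeros of $\mathrm{He}_n$ are simple, so they continue to holomorphic zeros $w_1(\sigma),\dots,w_n(\sigma)$. By Rouché's theorem, $u_0(\cdot,-\sigma^2)$ has exactly $n$ zeros near $0$. For small $\sigma\ne0$, these must be the points $\sigma w_l(\sigma)$. The same reasoning applies to $u_1$.

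At a nearby common zero, $y/\sigma$ is thus close to a zero of $\mathrm{He}_n$ and to a zero of $\mathrm{He}_m$. By Schur's theorem both zeros must be $0$. If $n$ is even, there are no such common zeros. Otherwise $y=\sigma w_l(\sigma)$ for the branch with $w_l(0)=0$. The function $-w_l(-\sigma)$ solves the same equation, so $w_l$ is odd by uniqueness. Hence $\sigma w_l(\sigma)$ is a holomorphic function of $t=-\sigma^2$. ∎

Now suppose A2($\alpha$) holds with $\alpha>2$, and $D=F_1-F_0\not\equiv0$. Then $|D(v)|\le Ce^{-c|v|^\alpha}$. The functions $G_0$, $G_1$, and
$$H(\xi,s)=\int e^{\xi v-sv^2/2}D(v)\,dv$$
are therefore entire on $\mathbb C^2$. Integration by parts gives a form of Appell's transformation:
$$G_1(a,b)-G_0(a,b)=b\,\phi(a)\,H(ab,b^2).\tag{2}$$

**Lemma 2.** There are constants $\beta\in(0,1)$ and $\gamma,C>0$, depending only on $D$ and $\alpha$, with the following property. Let $\xi(\cdot)$ be holomorphic on an open disc $\Delta$ with center $s_1$ and radius $R\le1$, and suppose $H(\xi(s),s)=0$ on $\Delta$. Then
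$$\sup_{s\in\Delta}|\xi(s)-\xi(s_1)|\le C\big(1+|\xi(s_1)|^\beta+|s_1|^\gamma\big).$$

The idea is that a fast-moving zero forces $H$ to be very small. Part 1 uses the point selection familiar from proofs of Bloch's theorem. Part 2 iterates Cauchy's estimate on shrinking discs, as in proofs of the Cauchy–Kovalevskaya theorem.

*Proof.* By shrinking $\Delta$ and passing to the limit, we may assume $\xi$ is holomorphic near $\overline\Delta$. Let
$$d(s)=R-|s-s_1|,\qquad M=\max_{s\in\overline\Delta}d(s)^{3/4}|\xi'(s)|.$$
Integrating along radii gives $|\xi(s)-\xi(s_1)|\le4M$. It suffices to bound $M$, and we may assume $M$ exceeds a large absolute constant. Set
$$A=1+|\xi(s_1)|+4M,\qquad S=1+|s_1|,\qquad B=\int e^{3A|v|+3Sv^2}|D(v)|\,dv .$$
Let $\alpha'=\alpha/(\alpha-1)$ and $\alpha''=\alpha/(\alpha-2)$. Young's inequality gives
$$\log B\le C(A^{\alpha'}+S^{\alpha''}).\tag{3}$$

**Part 1.** We find a disc on which $\xi'$ is large. Let the maximum $M$ be attained at $s_0$, and put
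$$d=d(s_0),\qquad \Lambda=\tfrac14|\xi'(s_0)|=\tfrac14Md^{-3/4},\qquad r=d/12 .$$
For $|s-s_0|\le d/2$ we have $d(s)\ge d/2$, so $|\xi'(s)|\le8\Lambda$. Schwarz's lemma then gives $|\xi'(s)-\xi'(s_0)|\le24\Lambda|s-s_0|/d$ there. Hence
$$|\xi'(s)|\ge2\Lambda\qquad\text{for }|s-s_0|\le r.\tag{4}$$
Let $N=\lfloor\Lambda^2r/2\rfloor=\lfloor M^2d^{-1/2}/384\rfloor$. Since $M$ is large and $d\le1$,
$$N\ge M^2/400,\qquad 2N\le\Lambda^2,\qquad 1\le\Lambda\le N^2.\tag{5}$$

**Part 2.** We show that many of the moments
$$m_n(s)=\int v^ne^{\xi(s)v-sv^2/2}D(v)\,dv$$
are small. By assumption $m_0=0$. Differentiating under the integral gives
$$\xi'\,m_n=m_{n-1}'+\tfrac12m_{n+1}\qquad(n\ge1).\tag{6}$$
We claim that, for $j=0,\dots,N$,
$$|m_n(s)|\le2^{-j}B\Lambda^n\qquad\text{if }n\le2N-j\text{ and }|s-s_0|\le r(1-j/N).\tag{7}$$
For $j=0$, use $|v|^n\le n^{n/2}e^{v^2/2}\le\Lambda^ne^{v^2/2}$, together with $|\xi|\le A$ and $|s|\le S$.

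Suppose (7) holds for some $j<N$. Take $1\le n\le2N-j-1$ and $s$ in the next smaller disc. Cauchy's estimate with radius $r/N$ gives
$$|m_{n-1}'(s)|\le (N/r)\,2^{-j}B\Lambda^{n-1}\le2^{-j-1}B\Lambda^{n+1}.$$
The term $\frac12|m_{n+1}(s)|$ has the same bound. Now (4) and (6) give (7) for $j+1$.

Let $J=\lfloor N/\log_2(2\Lambda)\rfloor$, so that $J\le N$ and $(2\Lambda)^J\le2^N$. Taking $j=N$ in (7) yields
$$|m_n(s_0)|\le2^{-J}B\qquad(n\le J).\tag{8}$$

**Part 3.** We compare this with a fixed value of $H$. By uniqueness of Fourier transforms, $H(\cdot,0)\not\equiv0$. Fix $\xi_*$, depending only on $D$, with $|\xi_*|\le1$ and $H(\xi_*,0)\ne0$. Write
$$\exp\{(\xi_*-\xi(s_0))v+s_0v^2/2\}=\sum_{n\ge0}e_nv^n .$$
Then $\sum|e_n|w^n\le e^{Aw+Sw^2/2}$ for $w\ge0$, and $H(\xi_*,0)=\sum e_nm_n(s_0)$.

By (8), the terms with $n\le J$ contribute at most $2^{-J}Be^{A+S}$. The remaining terms contribute at most
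$$2^{-J}\int\sum_n|e_n|(2|v|)^n\,e^{A|v|+Sv^2/2}|D(v)|\,dv\le2^{-J}B .$$
Thus $2^J|H(\xi_*,0)|\le2Be^{A+S}$. By (5), $J\ge cN/\log N\ge cM^2/\log M$. Combining these facts with (3),
$$M^2/\log M\le C\big(1+|\xi(s_1)|^{\alpha'}+M^{\alpha'}+|s_1|^{\alpha''}\big).$$
Because $\alpha>2$, we can choose $\lambda\in(\alpha',2)$. The left side is at least $cM^\lambda$, so the term $M^{\alpha'}$ can be absorbed. The lemma follows with $\beta=\alpha'/\lambda$ and $\gamma=\alpha''/\lambda$. ∎

#### Proof of theorem 1

Sufficiency is immediate, since adding $\sqrt tZ$ preserves both independence and symmetry. For necessity, assume persistence and $F_0\ne F_1$.

By the implicit function theorem, $a_0$ and $a_1$ are real analytic on $\mathbb R$. By (1) they agree on an infinite bounded set, so they are the same function $a$. Let $R>0$ be the radius of convergence of its Taylor series at $0$. The identity theorem and (2) give
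$$G_0(a(b),b)=G_1(a(b),b)=H(ba(b),b^2)=0\qquad(|b|<R).\tag{9}$$

**Part 1.** We show that $R=\infty$. Suppose not, and let $|b_*|=R$. Take a small open disc inside $\{|s|<R^2\}$, tangent to its boundary at $b_*^2$. On it use the square root that takes $b_*^2$ to $b_*$. By (9) and lemma 2, $\xi(s)=\sqrt s\,a(\sqrt s)$ is bounded on this disc. So there are points $b_k\to b_*$, with $|b_k|<R$, along which $a(b_k)$ has a finite limit $a_*$.

Near $(a_*/b_*,b_*^{-2})$, define $u_x(y,t)=G_x(yt^{-1/2},t^{-1/2})$, using the corresponding branch. Both functions solve the heat equation. They are also linearly independent. Indeed, a linear relation would extend to $G_0$ and $G_1$ on $\mathbb C^2$. Both equal $\Phi(a)-\tau$ at $b=0$, so the relation would be $G_0=G_1$. This contradicts (2), since $H\not\equiv0$.

By (9) and lemma 1, $a(b)=b\,\eta(b^{-2})$ in a neighborhood of $b_k$ for large $k$. By the identity theorem, this holds on the intersection of $\{|b|<R\}$ with a small disc around $b_*$. So $a$ continues analytically across $b_*$. As $b_*$ was arbitrary, the series has no singular point on its circle of convergence, which is impossible.

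**Part 2.** We show that $a$ is affine. Let $\mathcal M_k=\max_{|b|^2=k}|ba(b)|$ for integers $k\ge2$. Apply lemma 2, with either square root, to unit discs centered on $|s|=k$. This gives
$$\mathcal M_{k+1}\le\mathcal M_k+C(1+\mathcal M_k^\beta+k^\gamma).$$
Let $\nu=\max\{\gamma+1,\,1/(1-\beta)\}$. We have $(k+1)^\nu-k^\nu\ge k^{\nu-1}$, and both $\nu\beta$ and $\gamma$ are at most $\nu-1$. Induction therefore gives $\mathcal M_k\le C'k^\nu$ for a sufficiently large $C'$. By Liouville's theorem, $a$ is a polynomial.

By tightness, $q_x(t)$ stays bounded as $t\downarrow0$. So (1) gives $a(b)=O(b)$ as $b\to+\infty$. Hence $a(b)=z+\mu b$ for some real $\mu$.

**Part 3.** We now have $\mathbb E[\Phi(z-b(V-\mu))\mid X=x]=\tau$ for all real $b$. Differentiating $n\ge1$ times at $b=0$ gives
$$\mathrm{He}_{n-1}(z)\;\mathbb E[(V-\mu)^n\mid X=x]=0,\qquad x=0,1 .$$
If $z\ne0$, the case $n=2$ forces $V=\mu$ almost surely, contradicting $F_0\ne F_1$. So $\tau=1/2$. Since $\mathrm{He}_{n-1}(0)\ne0$ for odd $n$, all odd conditional moments of $V-\mu$ vanish. Both conditional moment generating functions are thus even, so $F_0$ and $F_1$ are symmetric about $\mu$. ∎

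#### Proof of corollary 1

We have $p=p_1\,dF_1/dF_V$ and $1-p=(1-p_1)\,dF_0/dF_V$. So the first alternative in theorem 1 says that $p(V)$ is constant. The second says that $\tau=1/2$ and that both $F_V$ and $p$ are invariant under reflection about some $\mu$. ∎

#### Proof of proposition 1

Each $q_x$ is real analytic on $(0,\infty)$, because $(F_x*\phi_t)(y)$ is real analytic in $(y,t)$ and has a positive $y$-derivative. Persistence therefore gives either $q_0\equiv q_1$ or agreement along a sequence $t\to\infty$. In both cases there are $b_k\downarrow0$ with $a_0(b_k)=a_1(b_k)\to z$.

Suppose $j\le n$ is the first order at which the moments differ, and let $\delta\neq0$ be the difference. Expand $\Phi(a-bv)$ to order $j$ in $bv$. The remainder is at most $C|bv|^j\min\{1,|bv|\}$, uniformly in real $a$. By dominated convergence,
$$0=(G_1-G_0)(a_0(b_k),b_k)=-\frac{b_k^j}{j!}\,\mathrm{He}_{j-1}(z)\phi(z)\,\delta+o(b_k^j).$$
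This contradiction proves part 1. Part 2 follows because moments determine a distribution that has an exponential moment. ∎

#### Preliminaries for the Proof of Theorem 2

Given a random variable $W$, let $Q(t)$ be the $\tau$-quantile of $W$ plus an independent $\mathcal N(0,t)$ variable. Let $V$ be $W$ plus an independent $\mathcal N(0,T)$ variable, and let $f$ be its density. Characteristic functions show that $V$ is symmetric only if $W$ is.

**Lemma 3.** Let $u(y,t)$, $t\ge T$, be real valued. Suppose that

1. $u(\cdot,T)$ is continuously differentiable, not identically zero, and tends to zero at $\pm\infty$;
2. $|\partial_yu(\cdot,T)|\le Cf$;
3. $u(\cdot,T+t)=u(\cdot,T)*\phi_t$ for $t>0$;
4. $u(Q(t),t)=0$ for $t\ge T$.

Then some nonconstant $p$ gives $q_0(t)=q_1(t)$ for all $t>0$.

*Proof.* For small $\epsilon>0$, the function $p=p_1+\epsilon\,\partial_yu(\cdot,T)/f$ is nonconstant, takes values in $(0,1)$, and has mean $p_1$. It gives $F_1=F_V+\epsilon u(\cdot,T)/p_1$ and $F_0=F_V-\epsilon u(\cdot,T)/(1-p_1)$. By conditions 3 and 4, $q_0(t)=q_1(t)=Q(T+t)$. ∎

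#### Proof of theorem 2

**Case 1 with $z\ne0$.** Let $\mathrm{He}_n(z)=0$ with $n$ odd. Take $F_0=\Phi$ and $F_1=\Phi+\epsilon\phi^{(n)}$. The density $\phi\,(1+\epsilon\mathrm{He}_{n+1})$ is positive for small $\epsilon>0$. The function $(F_1-F_0)*\phi_t=\epsilon\phi_{1+t}^{(n)}$ vanishes at $q_0(t)=z\sqrt{1+t}$. Hence $q_1\equiv q_0$.

**Case 1 with $z=0$.** Let $W$ be standard normal with probability $1-\epsilon$, and equal to $1$ otherwise. It is asymmetric. Take $T=2$, so that A2(2) holds and $f\ge(1-\epsilon)\phi_3$.

*Continuing the median.* Write $\Phi(w)-\frac12=\phi(0)\,w\,\Psi(w^2)$, with $\Psi$ entire and $\Psi(0)=1$. Put $\chi=(1+1/\theta)^{1/2}$ and $Q(\theta)=\chi\zeta$. The equation for the median becomes
$$(1-\epsilon)\,\zeta\,\Psi(\zeta^2/\theta)+\epsilon\,(\chi\zeta-1)\,\Psi\big((\chi\zeta-1)^2/\theta\big)=0 .$$
For small $\epsilon$, Rouché's theorem gives a unique root $\zeta$ in a fixed small disc around $0$. This root is holomorphic in the two parameters $\chi$ and $1/\theta$, as long as both have modulus less than $2$.

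Let $\Gamma$ be the boundary of the square with vertices $\pm1,\pm i$, oriented counterclockwise. It follows that $Q$ extends holomorphically to the exterior of $\Gamma$, including $\infty$, and continuously to $\Gamma$. It commutes with conjugation, and $|Q(\theta)|\le C|1+\theta|^{1/2}$ on $\Gamma$.

*Constructing $u$.* For $t\ge2$ define
$$u(y,t)=\frac1{2\pi i}\oint_\Gamma\int_0^1\phi'_{t-w\theta}\big(y-Q(\theta)\big)\frac{dw}{\sqrt{1-w}}\;\frac{1+\theta}{\theta^2}\,d\theta .$$
This function is real by conjugation symmetry. Since $\operatorname{Re}(t-w\theta)\ge1$, it is smooth, decays rapidly in $y$, and satisfies condition 3 of lemma 3. Also $\int y\,u(y,t)\,dy=-2$, so condition 1 holds.

*Condition 4.* For real $\theta\in(-1,1)$, the substitution $\ell^2=t(1-w)/(t-w\theta)$ gives
$$\int_0^1\phi'_{t-w\theta}(y)\frac{dw}{\sqrt{1-w}}=-\frac{2y\,\phi_t(y)}{t-\theta}\int_0^1\exp\Big(-\frac{\theta y^2(1-\ell^2)}{2t(t-\theta)}\Big)d\ell .$$
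By analytic continuation this holds for complex $y$ and $|\theta|<t$. Now set $y=Q(t)-Q(\theta)$. The right side is holomorphic in $\theta$ outside $\Gamma$, because its singularity at $\theta=t$ is removable. It is $O(1/\theta)$ at infinity. Expanding the contour shows that $u(Q(t),t)=0$.

*Condition 2.* Let $\theta\in\Gamma$, $w\in[0,1]$, and $e=|1+\theta|$. Then $|1+w\theta|\ge1-w$, which implies $|1+w\theta|\ge e/2$. Also $|\arg(1+w\theta)|\le\pi/4$ and $|\arg(2-w\theta)|\le\pi/6$. Hence
$$\operatorname{Re}\frac1{2-w\theta}-\frac13=\operatorname{Re}\frac{1+w\theta}{3(2-w\theta)}\ge c\,e .$$
Together with $|Q(\theta)|\le C\sqrt e$, this gives, for real $y$,
$$e\,\big|\phi''_{2-w\theta}(y-Q(\theta))\big|\le C\phi_3(y)\;e\,(1+y^2)\exp\big(-c\,e\,y^2+C\sqrt e\,|y|\big)\le C\phi_3(y).$$
Integrating gives condition 2, so lemma 3 applies.

**Case 2.** Let $W$ have density $c_+\exp(-|w|^\alpha)$ on $w>0$ and $c_-\exp(-|w|^\alpha)$ on $w<0$, with positive $c_+\ne c_-$. It is asymmetric. For any $T$, $V$ satisfies A2($\alpha$), and subadditivity of $|\cdot|^\alpha$ gives $f(v)\ge c\exp(-|v|^\alpha)$.

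*Continuing the quantile.* For $b>0$,
$$\mathbb E\,\Phi(a-bW)=\sum_\pm\frac{c_\pm}b\int_0^\infty\Phi(a\mp w)\exp\{-(w/b)^\alpha\}\,dw .$$
When $\operatorname{Re}b>0$, we have $\operatorname{Re}(w/b)^\alpha\ge\cos(\pi\alpha/2)(w/|b|)^\alpha$. So the right side is holomorphic for $|a-z|<1$ and $\operatorname{Re}b>0$. It equals $\Phi(a)+O(|b|)$ uniformly there, since $\phi$ is bounded on horizontal strips. By Rouché's theorem, for small $|b|$ it takes the value $\tau$ at a unique point $a(b)$ near $z$, which is holomorphic in $b$.

Thus $Q(\theta)=\theta^{1/2}a(\theta^{-1/2})$ extends holomorphically to large $|\theta|$ with $|\arg\theta|<\pi$. It commutes with conjugation, and $|Q(\theta)|\le C|\theta|^{1/2}$.

*Constructing $u$.* Choose $\kappa\in(0,1)$ with $\nu=2\kappa/(1+\kappa)>\alpha$. Choose $\omega\in(\pi/2,3\pi/4)$ with $\kappa\omega<\pi/2$, and $\delta>0$ with $2\delta<\omega-\pi/2$. For large $T_0$, $Q$ is holomorphic near the closed sector $\Omega=\{|\arg(\theta-T_0)|\le\omega\}$. On this sector, $g(\theta)=\exp(-\theta^\kappa)$ satisfies $|g(\theta)|\le\exp(-c|\theta|^\kappa)$. Orient $\partial\Omega$ upward and define
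$$\psi(k)=\frac1{2\pi i}\int_{\partial\Omega}\exp\{-ikQ(\theta)+k^2\theta/2\}\,g(\theta)\,d\theta,\qquad|\arg k|\le\delta .$$
For $\rho,r\ge0$ and $\theta=T_0+\rho+r\exp(\pm i\omega)$, there is a $c_1>0$ such that
$$\operatorname{Re}(k^2\theta/2)\le|k|^2(T_0+\rho)/2-c_1|k|^2r,\qquad|kQ(\theta)|\le C+c_1|k|^2(T_0+\rho+r).$$
Moreover $|\theta|^\kappa\ge c(\rho^\kappa+r^\kappa)$. So $\psi$ is holomorphic in the interior of its sector, and shifting the contour by $\rho$ gives
$$|\psi(k)|\le C\exp\{C|k|^2(1+\rho)-c\rho^\kappa\}\qquad\text{for every }\rho\ge0.\tag{10}$$
For a sufficiently large $T>T_0$ and $t\ge T$, let
$$u(y,t)=\operatorname{Im}\int_0^\infty\exp\{iky-k^2t/2\}\,\psi(k)\,dk .$$
Condition 3 holds by construction.

*Condition 2.* Rotate the $k$-contour to $\arg k=\delta\operatorname{sign}(y)$. By (10),
$$|u(y,T)|+|\partial_yu(y,T)|\le C\int_0^\infty(1+\ell)\inf_{\rho\ge0}\exp\{-c\ell|y|-\ell^2+C\ell^2\rho-c\rho^\kappa\}\,d\ell .$$
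For $\ell\ge|y|^{\nu-1}$, take $\rho=0$. For smaller $\ell$, take $\rho=\epsilon|y|^{2-\nu}$, so that $\ell^2\rho\le\epsilon|y|^\nu$ and $\rho^\kappa=\epsilon^\kappa|y|^\nu$. With $\epsilon$ small, the integral is $O(\exp(-c|y|^\nu))$. Since $\nu>\alpha$, this gives condition 2 and the decay required in condition 1.

*Conditions 1 and 4.* For $\operatorname{Re}r>0$, let
$$\mathcal K(w,r)=\int_0^\infty\sin(kw)\exp(-k^2r/2)\,dk=\frac wr\int_0^1\exp\Big(-\frac{(1-\ell^2)w^2}{2r}\Big)d\ell .$$
The two expressions agree because both solve $r\,\partial_w\mathcal K+w\mathcal K=1$ with $\mathcal K(0,r)=0$. The second extends $\mathcal K$ to all $r\ne0$.

On $\partial\Omega$ we have $\operatorname{Re}(t-\theta)\ge c|\theta|$. This and the bound on $Q$ justify Fubini's theorem. Using conjugation symmetry, we obtain
$$u(y,t)=\frac1{2\pi i}\int_{\partial\Omega}\mathcal K\big(y-Q(\theta),\,t-\theta\big)\,g(\theta)\,d\theta .$$
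Set $w=Q(t)-Q(\theta)$ and $r=t-\theta$. Both $w/r$ and $w^2/r$ are bounded holomorphic functions of $\theta\in\Omega$, and hence so is $\mathcal K(w,r)$. Closing the contour in $\Omega$ gives $u(Q(t),t)=0$.

Likewise, $\partial_w\mathcal K=1/r-(w/r)\mathcal K$ has just a simple pole, at $\theta=t$. The residue theorem gives $\partial_yu(Q(t),t)=g(t)\ne0$. So $u(\cdot,T)\not\equiv0$, and lemma 3 applies. ∎

### A.2 Proofs for section 4

#### Proof of corollary 2

In part 1, proposition 1 gives $\mathbb E(Y_0(t)\mid X=1)=\mathbb E(Y(t)\mid X=0)$. In part 2, theorem 1 shows that $Y_0(t)\mid X=1$ has the distribution of $Y(t)\mid X=0$. ∎

#### Proof of proposition 2

Let $\bar b=t_0^{-1/2}$. For $b\in[0,\bar b]$,
$$|a_x(b)-z|\le L\bar b\qquad\text{and}\qquad\partial_aG_x(a_x(b),b)\ge\phi(|z|+2L\bar b).$$
The $G_x$ are bounded on compact subsets of $\mathbb C^2$, uniformly over distributions on $[-L,L]$. By the implicit function theorem, $a_0$ and $a_1$ therefore extend to bounded holomorphic functions on a convex complex neighborhood $O$ of $[0,\bar b]$. Both $O$ and the bound depend only on $(L,t_0,\tau)$.

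Since $a_0(0)=a_1(0)$, the function $\delta(b)=(a_1(b)-a_0(b))/b$ is also holomorphic and uniformly bounded on $O$. It vanishes at the $K$ points $t_j^{-1/2}$. Map $O$ conformally onto the unit disc and divide by the corresponding Blaschke factors. The maximum principle gives
$$|\delta(b)|\le C\rho^K\qquad(0\le b\le\bar b),\tag{11}$$
where $\rho<1$ is the pseudohyperbolic diameter of the image of $[0,\bar b]$. Implicit differentiation gives $a_x'(0)=\mathbb E(V\mid X=x)$. Taking $b=0$ in (11) proves the first claim.

Suppose the second claim fails. Then there are pairs $(F_0,F_1)$ satisfying $K\to\infty$ conditions, with $\int|F_1-F_0|\,dv$ bounded away from zero. A subsequence converges weakly to two distinct distributions on $[-L,L]$. By (11), their functions $a_0$ and $a_1$ agree on $[0,\bar b]$. Since $\tau\ne1/2$, this contradicts theorem 1.

Finally, let $V$ be atomless and let $q(t)$ be the $\tau$-quantile of $V+\sqrt tZ$. The space $L^\infty(F_V)$ is infinite dimensional. So it contains a nonzero $k$ orthogonal to the constant function and to the $K$ functions $\Phi((q(t_j)-v)/\sqrt{t_j})$. For small $\epsilon>0$, the score $p=p_1+\epsilon k$ is nonconstant and satisfies all $K$ conditions. ∎
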